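# Excess-Risk Bounds for Hierarchical Kernel Forecasting without Covariance Concentration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reconciled vector-valued kernel ridge regression produces forecasts that respect the aggregation constraints of a hierarchy. Yang, Fermanian, Boyer and Biau (2026) bound its excess risk with high probability by the classical method, which concentrates the empirical covariance operator and then perturbs its regularized inverse. We show that both steps can be removed. A deterministic observation replaces them: the map from responses to the fitted function is Hilbert–Schmidt, with a norm bound that holds for every design. The resulting proof is short and self-contained. It gives the same theorem under the same assumptions, with a smaller constant and without the effective-dimension term.

## 1 Introduction

A forecast of a *hierarchical time series* is *coherent* if its upper levels are the prescribed sums of its bottom level. Yang et al. (2026) obtain such forecasts by ridge regression in a reproducing kernel Hilbert space (RKHS) of coherent functions, and call the predictor RVVKRR. Their main theorem bounds its excess risk with high probability. For $T$ observations, a kernel bounded by $\kappa$ and a ridge parameter $\lambda$, the estimation term has order $\kappa/(\lambda T)$.

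The difficulty in reaching this order is that the predictor depends on the empirical covariance operator, while its error is measured with the population one. Bounding the error in the RKHS norm avoids comparing them, but gives only $\kappa^2/(\lambda^2T)$. Caponnetto and De Vito (2007) and Smale and Zhou (2007) therefore show that the two operators are close, and then control the empirical inverse by a perturbation argument. The proof of Smale and Zhou, for scalar outputs, is the simplest earlier proof we know of a high-probability bound of this order. Yang et al. follow the same route, and the second-order decomposition of Lin et al. (2017) also rests on the deviation between the two operators. Mourtada and Rosasco (2022) avoid covariance concentration through exchangeability. However, their bound holds in expectation and for a target in the RKHS, so it does not yield the theorem considered here.

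We prove the theorem without comparing the two operators. Following Smale and Zhou (2005), we split the error at the ridge fit to noiseless responses. Two observations then suffice. First, the ridge map into the RKHS has squared operator norm at most $1/(\lambda T)$, and the embedding of the RKHS into $L^2$ has squared Hilbert–Schmidt norm at most $\kappa$. The noise thus contributes a term of order $\kappa/(\lambda T)$ *for every design*. Second, the crude RKHS-norm estimate is good enough for the noiseless fit. Its fluctuations are driven by the approximation error, and the hypothesis on $\lambda$ absorbs the loss.

Section 2 fixes notation, and Section 3 states the results and compares the proofs. Appendix A contains the complete proof of the main theorem, including the one tail inequality it uses. Appendix B, which is not needed for that proof, treats a finer intermediate inequality of Yang et al.

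## 2 Preliminaries

### 2.1 Operator-Valued Kernels

Let $\mathcal X$ be a Polish space and $\mathcal Y$ a real separable Hilbert space. Let $\mathcal H$ be the RKHS of $\mathcal Y$-valued functions on $\mathcal X$ associated with an operator-valued kernel $\mathcal K$. We write $\mathcal K_x:\mathcal Y\to\mathcal H$ for the adjoint of evaluation at $x$, so that $f(x)=\mathcal K_x^*f$. As in Yang et al. (2026, Appendix C), $\mathcal H$ is separable and the maps $(x,x')\mapsto\langle\mathcal K_xy,\mathcal K_{x'}y'\rangle_{\mathcal H}$ are measurable.

The operator and Hilbert–Schmidt norms are denoted by $\|\cdot\|_{\mathrm{op}}$ and $\|\cdot\|_{\mathrm{HS}}$. We use the standard relations
$$\|A\|_{\mathrm{op}}\le\|A\|_{\mathrm{HS}}=\|A^*\|_{\mathrm{HS}},\qquad \|AA'\|_{\mathrm{HS}}\le\|A\|_{\mathrm{HS}}\|A'\|_{\mathrm{op}}.$$

### 2.2 Reconciled Vector-Valued Kernel Ridge Regression

Fix $\lambda>0$ and inputs $x_1,\dots,x_T$. For a vector of responses $u$ in the Hilbert direct sum $\mathcal Y^T$, define the *ridge map*
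$$\Phi u=\operatorname*{argmin}_{f\in\mathcal H}\ \frac1T\sum_{t=1}^T\|f(x_t)-u_t\|_{\mathcal Y}^2+\lambda\|f\|_{\mathcal H}^2.\tag{1}$$
The first-order condition reads
$$(\hat\Sigma+\lambda I)\,\Phi u=\frac1T\sum_{t=1}^T\mathcal K_{x_t}u_t,\qquad\text{where }\ \hat\Sigma=\frac1T\sum_{t=1}^T\mathcal K_{x_t}\mathcal K_{x_t}^*\succeq0.\tag{2}$$
In particular $\Phi$ is linear, and we write $\Phi u=\sum_t\Phi_tu_t$ with $\Phi_t:\mathcal Y\to\mathcal H$.

The predictor is $\hat f=\Phi(y_1,\dots,y_T)$. It is RVVKRR when the functions of $\mathcal H$ take values in the range of the aggregation operator. Our arguments hold with or without this restriction.

## 3 Statistical Analysis

### 3.1 Statistical Setting

We keep the model of Yang et al. (2026). The pairs $(x_t,y_t)$ are independent copies of $(X,Y)$, where
$$Y=S\big(g^\star(X)+\xi\big).$$
The target $g^\star$ and the noise $\xi$ take values in a real separable Hilbert space $\mathcal Y_b$, and the aggregation operator $S:\mathcal Y_b\to\mathcal Y$ is linear and bounded. Set $f^\star=S\circ g^\star$ and $\mathcal R(f)=\mathbb E\|f(X)-Y\|_{\mathcal Y}^2$. Let $\rho$ be the law of $X$, and let $\|\cdot\|_\rho$ be the norm of $L^2=L^2(\mathcal X,\rho,\mathcal Y)$.

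**Assumption 1.** Almost surely, $\|g^\star(X)\|_{\mathcal Y_b}^2\le C_1$ and $\|\xi\|_{\mathcal Y_b}^2\le C_2$.

**Assumption 2.** Every $x\in\mathcal X$ satisfies $\|\mathcal K_x\|_{\mathrm{HS}}^2\le\kappa$.

**Assumption 3.** The noise $\xi$ is centered and independent of $X$.

**Assumption 4.** We have $f^\star=L_{\mathcal K}^rh^\star$ for some $r\in(0,1]$ and $h^\star\in L^2$, where $L_{\mathcal K}h=\int\mathcal K_xh(x)\,d\rho(x)$ acts on $L^2$.

We take $h^\star=L_{\mathcal K}^{-r}f^\star$ to be the solution of least norm, and put
$$R_r=\|h^\star\|_\rho,\qquad B_S=\|S\|_{\mathrm{op}}\sqrt{C_1},\qquad M_S=\|S\|_{\mathrm{op}}\sqrt{C_2}.$$

### 3.2 Main Results

The next two statements are proved in Appendix A.

**Proposition 1 (Error Bound).** *Let Assumptions 1–4 hold, let $\delta\in(0,1)$, and let $\lambda\ge8\log(4/\delta)\,\kappa/\sqrt T$. With probability at least $1-\delta$,*
$$\|\hat f-f^\star\|_\rho\le2(B_S+M_S)\log\Big(\frac4\delta\Big)\sqrt{\frac{\kappa}{\lambda T}}+\frac54\lambda^rR_r.$$

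**Corollary 2 (Excess-Risk Bound).** *On the same event,*
$$\mathcal R(\hat f)-\mathcal R(f^\star)\le\frac{40}{T}\log^2\Big(\frac4\delta\Big)\frac\kappa\lambda\big(B_S^2+M_S^2\big)+2\lambda^{2r}R_r^2.\tag{3}$$
*In particular, the main theorem of Yang et al. (2026, Section 4.2) holds:*
$$\mathcal R(\hat f)-\mathcal R(f^\star)\le\frac{128}{T}\log^2\Big(\frac4\delta\Big)\Big(\mathcal N(\lambda)\sigma_S^2+\frac\kappa\lambda\big(3B_S^2+M_S^2\big)\Big)+2\lambda^{2r}R_r^2,\tag{4}$$
*where $\sigma_S^2=\mathbb E\|S\xi\|_{\mathcal Y}^2$, $\Sigma=\mathbb E[\mathcal K_X\mathcal K_X^*]$ and $\mathcal N(\lambda)=\operatorname{Tr}\big((\Sigma+\lambda I)^{-1}\Sigma\big)$.*

Since $\mathcal N(\lambda)\le\kappa/\lambda$ and $\sigma_S\le M_S$, the effective-dimension term in (4) never exceeds the term next to it. So (3) and (4) have the same order, and neither requires information on the spectrum of $\Sigma$.

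**Remark (Comparison of the proofs).** The arguments of Smale and Zhou (2007) and Yang et al. (2026) have four components:

1. an estimate of the approximation error;
2. concentration of sums of random functions;
3. concentration of the random operator $\hat\Sigma$ around $\Sigma$;
4. a perturbation bound for $\Sigma^{1/2}(\hat\Sigma+\lambda I)^{-1}$ or a weighted version of it.

Our proof keeps only the first two. The last two give way to the deterministic Lemma 3, and all we need to know about $\hat\Sigma$ is that it is positive. The Bennett inequality for Hilbert spaces, which both papers quote, is replaced by a weaker tail bound that we prove directly.

## 4 Conclusion

The excess-risk bound for RVVKRR does not require the empirical covariance to approximate the population covariance. The noise is controlled for every design, and the independence of the inputs enters only through the average in (7) below. This separation may help with temporally dependent inputs: as long as the noise is i.i.d. and independent of the input sequence, only that average needs a new estimate.

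## References

Caponnetto, A. and De Vito, E. (2007). Optimal rates for the regularized least-squares algorithm. *Foundations of Computational Mathematics*, 7(3):331–368.

Catoni, O. (2016). PAC-Bayesian bounds for the Gram matrix and least squares regression with a random design. arXiv:1603.05229.

Hsu, D., Kakade, S. M., and Zhang, T. (2014). Random design analysis of ridge regression. *Foundations of Computational Mathematics*, 14(3):569–600.

Lin, S.-B., Guo, X., and Zhou, D.-X. (2017). Distributed learning with regularized least squares. *Journal of Machine Learning Research*, 18. arXiv:1608.03339.

Mourtada, J. and Rosasco, L. (2022). An elementary analysis of ridge regression with random design. *Comptes Rendus Mathématique*, 360:1055–1063.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22(4):1679–1706.

Pinelis, I. F. and Sakhanenko, A. I. (1986). Remarks on inequalities for large deviation probabilities. *Theory of Probability and Its Applications*, 30(1):143–148.

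Smale, S. and Zhou, D.-X. (2005). Shannon sampling II: Connections to learning theory. *Applied and Computational Harmonic Analysis*, 19(3):285–302.

Smale, S. and Zhou, D.-X. (2007). Learning theory estimates via integral operators and their approximations. *Constructive Approximation*, 26(2):153–172.

Vakili, S., Bouziani, N., Jalali, S., Bernacchia, A., and Shiu, D.-S. (2021). Optimal order simple regret for Gaussian process bandits. *Advances in Neural Information Processing Systems*, 34.

Yang, J., Fermanian, A., Boyer, C., and Biau, G. (2026). Hierarchical time series forecasting with operator-valued kernels. arXiv:2610.18196.

## A Excess-Risk Bounds and Proofs

**Notation.** Write $q=\kappa/\lambda$ and $\ell=\log(4/\delta)>1$. The hypothesis on $\lambda$ becomes
$$q\le\frac{\sqrt T}{8\ell}.\tag{5}$$
Let $J:\mathcal H\to L^2$ send a function to its class. Then $J^*h=\int\mathcal K_xh(x)\,d\rho(x)$, so $L_{\mathcal K}=JJ^*$ is self-adjoint and positive. By Assumption 2, both $\|f(x)\|_{\mathcal Y}$ and $\|f\|_\rho$ are at most $\sqrt\kappa\,\|f\|_{\mathcal H}$.

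### A.1 Auxiliary Results

The first lemma takes the place of covariance concentration. Its analogue at a single test point, a bound on the ridge weights, is familiar from fixed-design confidence intervals (see, e.g., Vakili et al., 2021).

**Lemma 3.** *Under Assumption 2, for all inputs $x_1,\dots,x_T$,*
$$\sum_{t=1}^T\|J\Phi_t\|_{\mathrm{HS}}^2\le\frac qT.$$

*Proof.* Comparing the minimizer in (1) with $f=0$ gives $\lambda\|\Phi u\|_{\mathcal H}^2\le\|u\|^2/T$. Hence $\|\Phi\|_{\mathrm{op}}^2\le1/(\lambda T)$. For an orthonormal basis $(\varphi_k)$ of $\mathcal H$,
$$\|J\|_{\mathrm{HS}}^2=\mathbb E\sum_k\|\varphi_k(X)\|_{\mathcal Y}^2=\mathbb E\|\mathcal K_X^*\|_{\mathrm{HS}}^2\le\kappa.$$
The sum in the statement equals $\|J\Phi\|_{\mathrm{HS}}^2$, which is at most $\|J\|_{\mathrm{HS}}^2\|\Phi\|_{\mathrm{op}}^2\le q/T$. ∎

The second lemma collects standard facts on the population ridge solution (see Smale and Zhou, 2005).

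**Lemma 4.** *Let $f_\lambda$ minimize $\|f-f^\star\|_\rho^2+\lambda\|f\|_{\mathcal H}^2$ over $\mathcal H$, and let $b=f^\star-f_\lambda$. Under Assumptions 1, 2 and 4:*

*(i) $\lambda f_\lambda=\mathbb E[\mathcal K_Xb(X)]$;*

*(ii) $\|b\|_\rho\le B_S$, and $\|b(X)\|_{\mathcal Y}\le(1+\sqrt q)B_S$ almost surely;*

*(iii) $\|b\|_\rho\le\lambda^rR_r$.*

*Proof.* The first-order condition is $\lambda f_\lambda=J^*b$, which is (i).

Comparison with $f=0$ gives $\|b\|_\rho^2+\lambda\|f_\lambda\|_{\mathcal H}^2\le B_S^2$. Thus $\|f_\lambda(x)\|_{\mathcal Y}\le\sqrt q\,B_S$ for all $x$, and (ii) follows.

Applying $J$ to (i) gives $(L_{\mathcal K}+\lambda I)b=\lambda f^\star=\lambda L_{\mathcal K}^rh^\star$. Since $\lambda\mu^r\le\lambda^r(\mu+\lambda)$ for all $\mu\ge0$, the spectral theorem yields (iii). ∎

The last lemma is a weak form of an inequality of Pinelis and Sakhanenko (1986); see also Pinelis (1994, Theorem 3.1). We prove it by the classical expansion of even moments.

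**Lemma 5.** *Let $V_1,\dots,V_T$ be independent centered random vectors in a real separable Hilbert space. Suppose that $\|V_t\|\le s$ almost surely for each $t$, and that $\sum_t\mathbb E\|V_t\|^2\le v^2$. If $s>0$, then for all $u>0$,*
$$\mathbb P\Big(\Big\|\sum_tV_t\Big\|>su\Big)\le2\exp\Big(\frac{v^2}{s^2}-u\Big).$$
*In particular, whenever $0\le v\le s$, we have $\|\sum_tV_t\|\le2\ell s$ with probability at least $1-\delta/2$.*

*Proof.* Rescale so that $s=1$, and let $U=\sum_tV_t$. For an integer $m\ge0$,
$$\|U\|^{2m}=\sum_{t_1,\dots,t_{2m}}\langle V_{t_1},V_{t_2}\rangle\cdots\langle V_{t_{2m-1}},V_{t_{2m}}\rangle.$$
Consider a term in which each index $t$ occurs $k_t$ times. If some $k_t$ equals $1$, the term is linear in $V_t$ and has mean zero. Otherwise its mean is at most $\prod_t\mathbb E\|V_t\|^{k_t}$. There are $(2m)!/\prod_tk_t!$ terms with these multiplicities. Dividing by $(2m)!$ and summing over $m$, we get
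$$\mathbb E\cosh\|U\|\le\prod_t\Big(1+\sum_{k\ge2}\frac{\mathbb E\|V_t\|^k}{k!}\Big)\le\prod_t\big(1+\mathbb E\|V_t\|^2\big)\le e^{v^2}.$$
Markov's inequality and $\cosh u\ge e^u/2$ give the first claim.

The second claim is trivial if $s=0$. Otherwise take $u=2\ell$, and note that $2e^{1-2\ell}=e\delta^2/8\le\delta/2$. ∎

### A.2 Proof of Proposition 1

Let $\bar f=\Phi\big(f^\star(x_1),\dots,f^\star(x_T)\big)$ be the fit to noiseless responses. Then
$$\|\hat f-f^\star\|_\rho\le\|\hat f-\bar f\|_\rho+\|\bar f-f_\lambda\|_\rho+\|b\|_\rho.$$

**The noise term.** Let $\varepsilon_t=y_t-f^\star(x_t)$, so that $\|\varepsilon_t\|_{\mathcal Y}\le M_S$ almost surely. By linearity,
$$J(\hat f-\bar f)=\sum_tJ\Phi_t\varepsilon_t.$$
Given the inputs, these summands are independent and centered by Assumption 3. By Lemma 3, their squared norms add up to at most $M_S^2q/T$. We apply Lemma 5 conditionally on the inputs, with $s=v=M_S\sqrt{q/T}$. With probability at least $1-\delta/2$,
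$$\|\hat f-\bar f\|_\rho\le2\ell M_S\sqrt{q/T}.\tag{6}$$

**The design term.** Here we use the RKHS-norm argument of Smale and Zhou (2005, 2007). Let $W_t=\mathcal K_{x_t}b(x_t)$. By (2) and Lemma 4(i),
$$(\hat\Sigma+\lambda I)(\bar f-f_\lambda)=\frac1T\sum_tW_t-\lambda f_\lambda=\frac1T\sum_t(W_t-\mathbb EW_t).\tag{7}$$
Since $\hat\Sigma\succeq0$, it follows that
$$\|\bar f-f_\lambda\|_\rho\le\sqrt\kappa\,\|\bar f-f_\lambda\|_{\mathcal H}\le\Big\|\sum_tV_t\Big\|_{\mathcal H},\qquad\text{where }\ V_t=\frac{\sqrt\kappa}{\lambda T}(W_t-\mathbb EW_t).$$
Now $\|W_t\|_{\mathcal H}\le\sqrt\kappa\,\|b(x_t)\|_{\mathcal Y}$. Moreover, (5) gives $2(\sqrt q+q)\le2(8^{-1/2}+8^{-1})\sqrt T\le\sqrt T$. Using Lemma 4(ii) for the first bound and (5) for the second,
$$\|V_t\|_{\mathcal H}\le\frac{2q(1+\sqrt q)B_S}{T}\le B_S\sqrt{\frac qT},\qquad\sum_t\mathbb E\|V_t\|_{\mathcal H}^2\le\frac{q^2\|b\|_\rho^2}{T}\le\Big(\frac{\|b\|_\rho}{8\ell}\Big)^2.$$
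Lemma 5 therefore applies with $s=v=B_S\sqrt{q/T}+\|b\|_\rho/(8\ell)$. With probability at least $1-\delta/2$,
$$\|\bar f-f_\lambda\|_\rho\le2\ell B_S\sqrt{q/T}+\tfrac14\|b\|_\rho.\tag{8}$$

Both (6) and (8) hold with probability at least $1-\delta$, and then
$$\|\hat f-f^\star\|_\rho\le2\ell(B_S+M_S)\sqrt{q/T}+\tfrac54\|b\|_\rho.$$
Lemma 4(iii) finishes the proof. ∎

### A.3 Derivation of Corollary 2

Assumption 3 gives $\mathbb E[Y\mid X]=f^\star(X)$, so $\mathcal R(\hat f)-\mathcal R(f^\star)=\|\hat f-f^\star\|_\rho^2$. For real $w$ and $a$, the Cauchy–Schwarz inequality gives
$$\big(w+\tfrac54a\big)^2\le\big(\tfrac15+\tfrac{25}{32}\big)(5w^2+2a^2)\le5w^2+2a^2.$$
Take $a=\lambda^rR_r$ and $w=2\ell(B_S+M_S)\sqrt{q/T}$, so that $w^2\le8\ell^2(B_S^2+M_S^2)q/T$. Proposition 1 then gives (3), and (4) follows because $\mathcal N(\lambda)\sigma_S^2\ge0$. ∎

## B Explicit Excess-Risk Bound

On the way to (4), Yang et al. (2026, Appendix C.2) obtain the bound $128\,\ell^2\tau^2/T+2\lambda^{2r}R_r^2$, where
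$$\tau^2=\mathcal N(\lambda)\sigma_S^2+qB_S^2+\frac qT\Big((1+\sqrt q)^2B_S^2+M_S^2\Big).$$
This can be smaller than (3) when $M_S$ is much larger than $B_S$, so we add a short proof for completeness. Unlike Appendix A, the argument does involve the covariance deviation, as one block of a Gram array. It needs a single application of Lemma 5 and no perturbation of inverses. Reducing least squares to an augmented Gram matrix is a known device (Catoni, 2016, Section 4.1), as is the rescaling of the eigenbasis (Hsu et al., 2014).

**Proposition 6.** *Under the hypotheses of Proposition 1, with probability at least $1-\delta$,*
$$\mathcal R(\hat f)-\mathcal R(f^\star)\le\frac{128}{3}\,\frac{\ell^2\tau^2}{T}+2\lambda^{2r}R_r^2.$$

*Proof.* If $\kappa=0$ or $B_S=M_S=0$, then $\hat f=f_\lambda=0$ almost surely and Lemma 4(iii) suffices. We may thus assume that $q>0$ and $\tau>0$.

Let $(\varphi_k)_{k\ge1}$ be an orthonormal eigenbasis of the compact operator $\Sigma=J^*J$, with eigenvalues $\mu_k$. The functions $e_k=\varphi_k/\sqrt{\mu_k+\lambda}$ form an orthonormal basis of $\mathcal H$ for the inner product $\langle\cdot,\cdot\rangle_\rho+\lambda\langle\cdot,\cdot\rangle_{\mathcal H}$. The function $n(x)=\sum_{k\ge1}\|e_k(x)\|_{\mathcal Y}^2$ satisfies $n\le q$ and $\mathbb E\,n(X)=\mathcal N(\lambda)$.

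Let $Z=n(X)\|f_\lambda(X)-Y\|_{\mathcal Y}^2$. Since $Y-f_\lambda(X)=b(X)+S\xi$, Assumption 3 and Lemma 4(ii) give
$$\mathbb EZ\le qB_S^2+\mathcal N(\lambda)\sigma_S^2\le\tau^2,\qquad Z\le q\big((1+\sqrt q)B_S+M_S\big)^2\le2T\tau^2\quad\text{a.s.}$$
Put $e_0(x,y)=(q/\tau)(f_\lambda(x)-y)$, and regard $G=(\langle e_j,e_k\rangle_{\mathcal Y})_{j\ge0,\,k\ge1}$ as a function of $(x,y)$ with values in the space of square-summable arrays. Then $\|G(X,Y)\|^2\le q^2(1+Z/\tau^2)$. This quantity has mean at most $2q^2$ and is almost surely at most $4q^2T$. Apply Lemma 5 to
$$D=\frac1T\sum_t\big(\mathbb EG(X,Y)-G(x_t,y_t)\big),$$
with $s=4q/\sqrt T$, $v^2=2q^2/T$ and $u=\ell$. Since $2e^{1/8-\ell}\le\delta$, we obtain with probability at least $1-\delta$ that
$$\|D\|\le\frac{4q\ell}{\sqrt T}\le\frac12.$$

Write $h=\hat f-f_\lambda=\sum_{k\ge1}\alpha_ke_k$ and $\alpha_0=\tau/q$. Let $Q=\sum_{k\ge1}\alpha_k^2=\|h\|_\rho^2+\lambda\|h\|_{\mathcal H}^2$, and define
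$$\psi(x,y)=\langle\hat f(x)-y,h(x)\rangle_{\mathcal Y}=\sum_{j\ge0,\,k\ge1}\alpha_j\alpha_kG_{jk}(x,y).$$
By (2), the sample average of $\psi$ is $-\lambda\langle\hat f,h\rangle_{\mathcal H}$. By Lemma 4(i), its integral under the law of $(X,Y)$ is $\|h\|_\rho^2-\lambda\langle f_\lambda,h\rangle_{\mathcal H}$. Subtracting the first from the second gives
$$Q=\sum_{j\ge0,\,k\ge1}\alpha_j\alpha_kD_{jk}\le\|D\|\sqrt{(\alpha_0^2+Q)\,Q}.$$
Hence $Q\le\|D\|^2\alpha_0^2+Q/4$, and so $Q\le\frac{64}{3}\ell^2\tau^2/T$. The excess risk is at most $2Q+2\|b\|_\rho^2$, and Lemma 4(iii) completes the proof. ∎
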